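# The Exact Limit of Learning in Stochastic Linear Quadratic Tracking with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the optimal tracker of a continuous-time linear system with multiplicative noise can be learned from finitely many off-line trajectories followed by on-line adaptation. The noise is a scalar Brownian motion, the state is measured continuously and exactly, and the initial state has a density and a finite fourth moment. We construct two mean square stabilizable plants such that every learning controller has infinite expected average cost on one of them, however many trajectories it has seen. We then locate the exact boundary for any known compact family of stabilizable, exactly detectable plants whose diffusion matrices $[C\ D]$ have rank at least two. One controller stabilizes the whole family in mean square if and only if, between any two members that differ by a Girsanov change of drift, the best achievable growth rate stays below a Chernoff exponent. Under this condition, a controller based on a tempered posterior attains the optimal average tracking cost on every member.

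## I. Introduction

Reinforcement learning can solve stochastic linear quadratic problems without a model of the plant [2]. Chen, Xu and Wang [1] recently treated tracking under an expected average cost. Their bootstrap policy iteration starts from the zero gain and passes through shifted systems, and related initializations appear in [3], [4]. The convergence theorems of [1] use exact expectations of the data, which in practice are replaced by averages over finitely many trajectories. It is natural to ask whether a better method, perhaps one that keeps learning during operation, could retain mean square stability and optimality with finite data.

Without multiplicative noise, the answers to such questions are positive. One adaptive controller stabilizes all stabilizable noise-free plants of a given order [5]. Under additive noise, the optimal average cost of a controllable and observable plant is attained almost surely [6].

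Several limits of feedback are also known. The uncertainty threshold principle [7] concerns a known plant with random coefficients. Closest in spirit to this paper are the exact adaptive stabilizability conditions of Xie and Guo [8] for uncertain nonlinear systems and of Xue and Guo [9] for jump linear systems. The amount of data needed for stabilization is studied in [10], [11]. To our knowledge, no exact condition is available for an unknown constant plant with multiplicative noise.

This paper gives such a condition. Replacing $(A,B)$ by $(A+\theta C,B+\theta D)$ only adds a drift to the noise. Information about $\theta$ therefore accrues at a fixed rate, however large the state or the input becomes, and the second moment can outrun it. The contributions are as follows.

1. We prove a lower bound on the second moment that holds for all learning controllers. Off-line data affect only its prefactor. For an explicit pair of plants satisfying the stabilizability and detectability assumptions of [1], every learner has infinite cost on one of the two.
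2. We show that the exponent in this bound is exact for every known compact family that satisfies a rank condition on the diffusion. This gives a necessary and sufficient condition for learning, which involves only pairs of plants.
3. Under that condition, we construct a learner that attains the optimal tracking cost on every member of the family.

Several of our tools are classical: Girsanov's theorem and identification by quadratic variation [12], Chernoff's interpolation of likelihoods [13], two-point lower bounds as in [10], and tempered posteriors [14]. The shifted systems are those of [1].

Section II states the problem. Section III gives the lower bound and the matching controller. Section IV works out an example, and Section V concludes. The longer proofs are in the Appendix.

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $|x|_X^2=x^\top Xx$, and $a\wedge b=ab^\top-ba^\top$. The standard normal distribution function is $\Phi$. The letter $c$ denotes positive constants that do not depend on time.

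## II. Problem formulation and preliminaries

### A. Problem formulation

Consider the plant $\mathcal S=[A,B|C,D]$ and the reference generator

$$
dx=(Ax+Bu)\,dt+(Cx+Du)\,dw,\quad y=Hx,\qquad \dot x_d=A_dx_d,\quad y_d=H_dx_d. \tag{1}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is a scalar Brownian motion. For $Q,R>0$, the cost is

$$
P_d=\limsup_{T\to\infty}\frac1{2T}\,\mathbb E\int_0^T\big(|y-y_d|_Q^2+|u|_R^2\big)dt .
$$

The plant is an unknown member of a known family $\mathfrak F$. The matrix $H$ and the reference are known. We identify $[A,B|C,D]$ with $[A,B|{-C},{-D}]$, since they generate the same laws. Define

$$
\mathcal S^\theta:=[A+\theta C,\ B+\theta D\,|\,C,D],\qquad\theta\in\mathbb R,
$$

and call $\{\mathcal S^\theta:\theta\in\mathbb R\}$ the *line* through $\mathcal S$.

**Assumption 1.** Every member of $\mathfrak F$ is mean square stabilizable, with $[A,H|C]$ exactly detectable. The matrix $A_d$ is diagonalizable with purely imaginary spectrum.

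**Assumption 2.** The initial state $x_0$ has a density and a finite fourth moment. Its law is the same for all members.

**Assumption 3.** The family $\mathfrak F$ is compact. Either $\operatorname{rank}[C\ D]\ge2$ for every member, or all members lie on one line with $[C\ D]\neq0$.

Assumption 1 is the standing assumption of [1]. The plant in the numerical example of [1] satisfies the rank condition.

**Definition 1 (Learner).** A learner performs $N\ge0$ off-line experiments of length $\tau$ during $[-T_0,0)$, where $T_0=N\tau$, and then operates the plant for $t\ge0$. At the start of each experiment and at time $0$, the state is reset to a copy of $x_0$ that is independent of the past. The input is a causal measurable function of all observed states and of private randomness. For every member of $\mathfrak F$, the closed loop must have a weak solution that is unique in law and has $\mathbb E\int|u|^2dt<\infty$ on each bounded interval.

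The following definition adapts [1, Definition 1].

**Definition 2 (Admissible learner).** A learner is admissible if, for every member of $\mathfrak F$,

- (i) $\mathbb E|x(t)|^2\to0$ when $x_d\equiv0$;
- (ii) $\limsup_{T\to\infty}T^{-1}\int_0^T\mathbb E|x|^2dt<\infty$ for every $x_d(0)$.

**Problem 1.** Characterize the families that have an admissible learner, and find one that attains the optimal cost of each member.

### B. Optimal tracker and shifted systems

Let $a(K;\mathcal S)$ be the spectral abscissa of the operator

$$
\mathcal L_{[K;\mathcal S]}(X)=(A-BK)^\top X+X(A-BK)+(C-DK)^\top X(C-DK)
$$

on symmetric matrices. The best growth rate achievable for a known plant is

$$
\mu(\mathcal S):=\inf_K a(K;\mathcal S)\in[-\infty,\infty).
$$

The shifted plant $\mathcal S_s:=[A-\frac s2I,B|C,D]$ is mean square stabilizable exactly when $s>\mu(\mathcal S)$.

We use two standard facts [15], [16].

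**(F1)** If $s>a(K;\mathcal S)$, then $(s-\mathcal L_{[K;\mathcal S]})^{-1}(I)>0$. If $X>0$ and $\mathcal L_{[K;\mathcal S]}(X)\le sX$, then $a(K;\mathcal S)\le s$.

**(F2)** Let $\mathcal S$ be mean square stabilizable. Suppose that $W>0$, or that $W=H^\top QH$ with $[A,H|C]$ exactly detectable. Then the stochastic algebraic Riccati equation (SARE)

$$
\mathcal L_{[K;\mathcal S]}(P)+K^\top RK+W=0,\qquad K=(R+D^\top PD)^{-1}(B^\top P+D^\top PC) \tag{2}
$$

has exactly one solution with $R+D^\top PD>0$ and $a(K;\mathcal S)<0$. It satisfies $P\ge0$, and $P>0$ if $W>0$.

Given this solution, define

$$
F=(R+D^\top PD)^{-1}B^\top\Pi,\qquad \Pi A_d+(A-BK)^\top\Pi=H^\top QH_d. \tag{3}
$$

For $W=H^\top QH$, equations (2) and (3) give the optimal tracker $u^*=-K^*x^*-F^*x_d$ of [1, Theorem 1]. Its state $x^*$ has bounded second moment.

## III. Main results

For $\lambda\in[0,1]$, let

$$
\chi(\lambda,\theta):=\tfrac12\lambda(1-\lambda)\theta^2 .
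$$

This is the Chernoff exponent, per unit time, of two Brownian motions whose drifts differ by $\theta$. The condition that governs Problem 1 is

$$
\mu(\mathcal S^{\lambda\theta})<\chi(\lambda,\theta)\quad\text{whenever }\mathcal S,\mathcal S^\theta\in\mathfrak F\text{ and }\lambda\in[0,1]. \tag{C}
$$

The intermediate plant $\mathcal S^{\lambda\theta}$ need not belong to $\mathfrak F$.

### A. Useful lemmas

**Lemma 1.** If $\mu(\mathcal S)>-\infty$, then there is $X\ge0$ with $\|X\|=1$ such that, for all $x$ and $u$,

$$
2x^\top X(Ax+Bu)+|Cx+Du|_X^2\ \ge\ \mu(\mathcal S)\,|x|_X^2 . \tag{4}
$$

*Proof.* For $s>\mu(\mathcal S)$, let $(P_s,K_s)$ solve (2) for $\mathcal S_s$ with $W=I$ and $R=I$. Then

$$
\mathcal L_{[K_s;\mathcal S]}(P_s)\le sP_s-I\le(s-\|P_s\|^{-1})P_s .
$$

By (F1), $\|P_s\|\ge1/(s-\mu(\mathcal S))$. Completing the square in (2) gives

$$
2x^\top P_s(Ax+Bu)+|Cx+Du|_{P_s}^2-s|x|_{P_s}^2+|x|^2+|u|^2\ge0 .
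$$

Divide by $\|P_s\|$ and let $s\downarrow\mu(\mathcal S)$ along a sequence on which $P_s/\|P_s\|$ converges. The limit satisfies (4). $\square$

Now fix a learner and two members $\mathcal S,\mathcal S^\theta$. Let $\mathbb P^0$ govern the closed loop for $\mathcal S$. On the history up to time $t$, define $d\mathbb P^\vartheta=Z_t^\vartheta\,d\mathbb P^0$, where

$$
Z_t^\vartheta=\exp\Big(\vartheta\big(w(t)-w(-T_0)\big)-\tfrac12\vartheta^2(T_0+t)\Big).
$$

**Lemma 2.** Under $\mathbb P^\vartheta$, the same processes $(x,u)$ solve the closed loop for $\mathcal S^\vartheta$. Every $f\ge0$ determined by the history up to time $t$ satisfies

$$
\mathbb E^{\lambda\theta}f\le e^{\chi(\lambda,\theta)(T_0+t)}\max\{\mathbb E^0f,\ \mathbb E^\theta f\}. \tag{5}
$$

*Proof.* By Girsanov's theorem, $dw-\vartheta\,dt$ is a Brownian increment under $\mathbb P^\vartheta$. Substituting it in (1) produces the drift of $\mathcal S^\vartheta$. The resets and the private randomness keep their laws and remain independent of the past, and the rule that generates $u$ is unchanged. Finally,

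$$
Z_t^{\lambda\theta}=e^{\chi(\lambda,\theta)(T_0+t)}(Z_t^\theta)^\lambda .
$$

Hölder's inequality gives $\mathbb E^0[(Z_t^\theta)^\lambda f]\le(\mathbb E^0f)^{1-\lambda}(\mathbb E^\theta f)^\lambda$, which proves (5). $\square$

The next lemma shows that $\theta$ is the only parameter that is hard to learn.

**Lemma 3.** Suppose that Assumption 2 holds and $\operatorname{rank}[C\ D]\ge2$. Run $N=(n+m)(n+m+1)/2$ experiments of any positive length, with constant inputs drawn independently and uniformly from $[0,1]^m$. The data determine the line through $\mathcal S$ almost surely.

The proof is in Appendix A.

### B. A lower bound for all learners

Let $\sigma_0:=\lambda_{\min}(\mathbb E\,x_0x_0^\top)$, which is positive under Assumption 2.

**Theorem 1.** Suppose that Assumption 2 holds and $\mathcal S,\mathcal S^\theta\in\mathfrak F$. Let $\lambda\in[0,1]$, $\chi=\chi(\lambda,\theta)$, and $\mu=\mu(\mathcal S^{\lambda\theta})>-\infty$. For every learner, every reference, and every $t\ge0$,

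$$
\max\big\{\mathbb E_{\mathcal S}|x(t)|^2,\ \mathbb E_{\mathcal S^\theta}|x(t)|^2\big\}\ \ge\ \sigma_0\,e^{-\chi T_0}\,e^{(\mu-\chi)t}. \tag{6}
$$

Hence no learner satisfies (i) if $\mu\ge\chi$, and no learner satisfies (ii), for any reference, if $\mu>\chi$.

*Proof.* By uniqueness in law, $\mathbb E^0$ and $\mathbb E^\theta$ are the closed-loop expectations for the two members. Applying (5) to $f=\int_0^t|u|^2dr$ shows that the input has finite energy under $\mathbb P^{\lambda\theta}$.

Let $X$ be given by Lemma 1 for $\mathcal S^{\lambda\theta}$. Finite energy implies $\mathbb E^{\lambda\theta}\sup_{0\le r\le t}|x(r)|^2<\infty$, so the stochastic integral in Itô's formula for $|x|_X^2$ is a martingale. By (4),

$$
\mathbb E^{\lambda\theta}|x(t)|^2\ge\mathbb E^{\lambda\theta}|x(t)|_X^2\ge e^{\mu t}\,\mathbb E|x_0|_X^2\ge\sigma_0e^{\mu t}.
$$

Applying (5) to $f=|x(t)|^2$ gives (6). The sum of the two second moments obeys the same bound at every $t$, which yields the last two claims. $\square$

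Methods that learn off-line and then fix the gain, including the sampled version of [1, Algorithm 2], face a further obstruction.

**Corollary 1.** Suppose that no gain stabilizes both members $\mathcal S$ and $\mathcal S^\theta$ in mean square. For any probing inputs, a gain computed from the off-line data fails to stabilize one of the two plants with probability at least $\Phi(-|\theta|\sqrt{T_0}/2)$.

*Proof.* Let $\mathcal E$ be the event that the gain stabilizes $\mathcal S^\theta$. The two failure probabilities sum to at least

$$
\mathbb P^0(\mathcal E)+\mathbb P^\theta(\mathcal E^c)\ge\mathbb E^0\min\{1,Z_0^\theta\}=2\Phi(-|\theta|\sqrt{T_0}/2).\qquad\square
$$

**Remark 1.** These bounds do not contradict [1, Theorem 3], which assumes exact expectations. They show that its guarantee cannot be carried over to finite data under Assumption 1 alone. They also apply to learners that use sampled measurements.

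### C. Optimal tracking with a tempered posterior

Once the line is known, fix a base plant $\mathcal S$ on it. Let $\Gamma=\{\theta:\mathcal S^\theta\in\mathfrak F\}$, which is compact, and let $\mathcal I=[\min\Gamma,\max\Gamma]$.

For $\theta\in\mathcal I$, let $\theta_-\le\theta\le\theta_+$ be the nearest points of $\Gamma$ on each side, and set

$$
g(\theta):=\tfrac12(\theta-\theta_-)(\theta_+-\theta).
$$

This function is continuous, and it vanishes exactly on $\Gamma$. Condition (C), applied to the members $\mathcal S^{\theta_-}$ and $\mathcal S^{\theta_+}$, gives $\mu(\mathcal S^\theta)<g(\theta)$.

We may therefore define $K(\theta)$ and $F(\theta)$ by (2) and (3), using the shifted plant $(\mathcal S^\theta)_{g(\theta)}$ and the weight $W=H^\top QH+g(\theta)I$. For $\theta\in\Gamma$, these are the optimal gains of $\mathcal S^\theta$.

Write $z=(x^\top,u^\top)^\top$, and let $\mathsf A=[A\ B]$ and $\mathsf C=[C\ D]$ belong to the base plant. If the true plant is $\mathcal S^\theta$, then

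$$
dx=\mathsf Az\,dt+\mathsf Cz\,dY,\qquad Y(t):=w(t)-w(0)+\theta t. \tag{7}
$$

**Algorithm 1 (Tempered certainty-equivalence tracking).**

1. Identify the line by Lemma 3, unless it is already known. Compute $K(\cdot)$ and $F(\cdot)$.
2. Choose a probability measure $\nu$ on $\Gamma$ whose atoms are dense in $\Gamma$, and a small $\varepsilon\in(0,1)$. Draw $\xi$ uniformly from $[0,1]^m$.
3. For $t\ge0$, compute
$$
Y(t)=\int_0^t\frac{(\mathsf Cz)^\top(dx-\mathsf Az\,dr)}{|\mathsf Cz|^2},\qquad
\pi_t(d\vartheta)\propto e^{\varepsilon(\vartheta Y(t)-\vartheta^2t/2)}\nu(d\vartheta). \tag{8}
$$
The integrand is zero where $\mathsf Cz=0$. Let $\bar\theta(t)$ be the mean of $\pi_t$.
4. Set $\hat\theta(0)=\bar\theta(0)$. Hold $\hat\theta$ constant until $|\hat\theta-\bar\theta(t)|$ reaches $\varepsilon e^{-t}$, then reset it to $\bar\theta(t)$, and repeat.
5. Apply $u=-K(\hat\theta)x-F(\hat\theta)x_d+e^{-t}\xi$.

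**Theorem 2.** Suppose that Assumptions 1–3 and (C) hold. Then $\varepsilon$ can be chosen, as a function of the identified line, so that Algorithm 1 is an admissible learner and every member of $\mathfrak F$ satisfies

$$
\lim_{t\to\infty}\mathbb E\big(|x(t)-x^*(t)|^2+|u(t)-u^*(t)|^2\big)=0. \tag{9}
$$

Here $(x^*,u^*)$ is the optimal closed loop of that member, with the same initial state and noise. In particular, the learner attains the optimal value of $P_d$.

The proof is in Appendix B. Theorems 1 and 2 together solve Problem 1.

**Theorem 3.** Under Assumptions 1–3, the following statements are equivalent.

1. Some learner satisfies (i) on every member of $\mathfrak F$.
2. Condition (C) holds.
3. Some admissible learner attains the optimal tracking cost on every member of $\mathfrak F$.

*Proof.* Theorem 1 gives $1\Rightarrow2$, and Theorem 2 gives $2\Rightarrow3$. The implication $3\Rightarrow1$ is part of Definition 2. $\square$

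The exponent in (6) is also exact.

**Corollary 2.** Under Assumptions 2 and 3, with $x_d\equiv0$,

$$
\inf_{\text{learners}}\ \sup_{\mathcal S\in\mathfrak F}\ \limsup_{t\to\infty}\frac1t\log\mathbb E_{\mathcal S}|x(t)|^2
=\sup_{\substack{\mathcal S,\mathcal S^\theta\in\mathfrak F\\ \lambda\in[0,1]}}\big[\mu(\mathcal S^{\lambda\theta})-\chi(\lambda,\theta)\big].
$$

*Proof.* Theorem 1 gives the inequality "$\ge$". Let $s$ exceed the right-hand side. Since $\mu(\mathcal S_s)=\mu(\mathcal S)-s$, the family $\{\mathcal S_s:\mathcal S\in\mathfrak F\}$ satisfies (C), and it satisfies Assumption 1 with $H=I$. The variables $e^{-st/2}(x,u)$ obey the shifted dynamics. Applying Theorem 2 to them gives $e^{-st}\mathbb E|x(t)|^2\to0$. $\square$

**Remark 2.** Under Assumptions 1–3, a family has an admissible learner exactly when each of its pairs has one. Convex families always have one, because their intermediate plants are stabilizable members. For fixed $\mathcal S$, $\theta$ and $\lambda$, condition (C) is the stabilizability of a shifted plant, which is a linear matrix inequality [15].

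**Remark 3.** In [1], the shift is a numerical device. Here its size is set by the statistics: $g(\theta)$ is half the smallest variance of a distribution on $\Gamma$ with mean $\theta$. The posterior can stay undecided only on paths of small probability, and this pays for growth at rate $g(\theta)$. Tempering keeps $\bar\theta$ slow enough for this balance to hold.

## IV. Example

Consider the two scalar plants

$$
dx=\big(\tfrac a2x+bu\big)dt+u\,dw,\qquad y=x,\qquad b\in\{-1,1\}. \tag{10}
$$

They lie on one line, with $\theta=2$, and the intermediate plants have $b=2\lambda-1$. The feedback $u=-kx$ gives the growth rate $a-2bk+k^2$. Therefore

$$
\mu=a-b^2,\qquad \chi=\tfrac12(1-b^2),\qquad \max_{|b|\le1}(\mu-\chi)=a-\tfrac12 .
$$

Theorem 3 gives the following classification.

| Range of $a$ | Each plant stabilizable | Common stabilizing gain | Admissible optimal learner |
|---|---|---|---|
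| $a<0$ | yes | yes | yes |
| $0\le a<1/2$ | yes | no | yes |
| $1/2\le a<1$ | yes | no | **no** |

For $a=3/4$, both plants satisfy Assumption 1, yet every learner has

$$
\max_{b=\pm1}\mathbb E_b\,x(t)^2\ge e^{-T_0/2}e^{t/4}\,\mathbb E x_0^2 .
$$

Since $y_d$ is bounded, $P_d=\infty$ on at least one plant. The proof of Theorem 1 applies here to any deterministic $x_0\ne0$ as well. The obstruction concerns expectations: $Y(t)/t$ converges almost surely to the true parameter, and the divergence comes from rare misleading paths.

Even below the threshold, switching between stabilizing gains can fail. Let $7/16<a<1/2$ and $x_d\equiv0$. Every gain that stabilizes one of the two plants has $|k|>k_0:=1-\sqrt{1-a}$. Suppose that a learner applies $u=-k(t)x$ with such gains only. Under the intermediate plant $b=0$, its second moment grows at rate at least

$$
a+k_0^2=2-2\sqrt{1-a}>\tfrac12 .
$$

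By (5), the second moment then diverges on one of the true plants. Thus an admissible learner exists, but none uses only gains that stabilize one of the candidates.

The obstruction also occurs without control-dependent noise. Consider

$$
dx_1=u\,dt,\qquad dx_2=\big(\tfrac a2x_2+bx_1\big)dt+x_1\,dw,\qquad y=x,\qquad b=\pm1 .
$$

These plants again lie on one line with $\theta=2$. At $b=0$, the second moment of $x_2$ grows at rate at least $a$ under any feedback, so $\mu\ge a$.

For $b=\pm1$, put $\zeta=x_1+bx_2$ and choose a linear feedback that gives $\zeta$ the drift $-L\zeta$. The drift of $x_2^2+\eta\zeta^2$ is then

$$
(a-1)x_2^2+(1-2\eta L)\zeta^2+\eta(\zeta-bx_2)^2 .
$$

For $a<1$, this is negative definite when $\eta>0$ is small and $L$ is large. Hence, for $1/2<a<1$, both plants are stabilizable and every learner has infinite cost on one of them.

## V. Conclusion

Under multiplicative noise, stabilizability and detectability do not suffice to learn a mean square stabilizing tracker from finite data. Under Assumptions 1–3, condition (C) is the exact requirement, and optimal tracking needs nothing further. The sufficiency proof relies on continuous exact measurements and on knowledge of the family. Sampled measurements, several Brownian motions, and rank-one diffusions on more than one line are not covered by it.

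## Appendix

### A. Proof of Lemma 3

Write $\mathsf A=[A\ B]$ and $\mathsf C=[C\ D]$ for the true plant. Let $z^k$ be the initial value of $z$ in experiment $k$. These vectors have a joint density, so the matrices $z^k(z^k)^\top$ almost surely form a basis of the symmetric matrices of order $n+m$. Every quadratic map of $z$ is therefore determined by its values at $z^1,\dots,z^N$.

The quadratic variation of $x$ is $\int(\mathsf Cz)(\mathsf Cz)^\top dt$. Its derivatives at the starts of the experiments determine the map $z\mapsto(\mathsf Cz)(\mathsf Cz)^\top$. If $\mathsf C'$ gives the same map, then

$$
\ker(\mathsf C-\mathsf C')\cup\ker(\mathsf C+\mathsf C')=\mathbb R^{n+m},
$$

so $\mathsf C'=\pm\mathsf C$. Fix the sign.

Since $\mathsf Cz\wedge\mathsf Cz=0$, the observable integral $\int\mathsf Cz\wedge dx$ equals $\int\mathsf Cz\wedge\mathsf Az\,dt$. Its initial derivatives determine the map $z\mapsto\mathsf Cz\wedge\mathsf Az$. If $\mathsf A+E$ gives the same map, then $Ez=\theta(z)\mathsf Cz$ for some scalar $\theta(z)$ whenever $\mathsf Cz\ne0$.

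If $\mathsf Cz_1$ and $\mathsf Cz_2$ are linearly independent, applying this to $z_1+z_2$ gives $\theta(z_1)=\theta(z_2)$. Such a pair exists by the rank condition, and every nonzero $\mathsf Cz$ is independent of one of the two vectors. Thus $\theta(z)$ is constant on a dense set, and $E=\theta\mathsf C$.

Both observed quantities are almost sure limits of dyadic sums of the data, so their computation does not require the unknown plant. $\square$

### B. Proof of Theorem 2

In this proof, $\mathbb P^\vartheta$ denotes the law under which $Y$ is a Brownian motion with drift $\vartheta$, independent of $(x_0,\xi)$. Its density with respect to $\mathbb P^0$ up to time $t$ is $Z_t^\vartheta=\exp(\vartheta Y(t)-\vartheta^2t/2)$.

**1) The gain schedule.** At a stabilizing solution, the derivative of the Riccati map is the invertible closed-loop Lyapunov operator. The implicit function theorem and the uniqueness in (F2) show that $K(\cdot)$ is continuous on $\mathcal I$. The shifted closed-loop drift is Hurwitz, so (3) is uniquely solvable and $F(\cdot)$ is continuous too.

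Since $a(K(\theta);\mathcal S^\theta)<g(\theta)$, the matrix $(g(\theta)-\mathcal L_{[K(\theta);\mathcal S^\theta]})^{-1}(I)$ is positive definite and continuous in $\theta$. Approximate it uniformly by a symmetric matrix polynomial $X(\theta)>0$. By compactness, there is $\delta>0$ such that, for all small $\varepsilon$,

$$
\mathcal L_{[K(\theta');\mathcal S^\theta]}(X(\theta))\le(g(\theta)-4\delta)X(\theta),\qquad\theta,\theta'\in\mathcal I,\quad|\theta'-\theta|\le\varepsilon. \tag{11}
$$

**2) The closed loop is well defined.** First construct $\bar\theta$ and $\hat\theta$ from the process $Y$ in (7). Since $\bar\theta$ is continuous, $\hat\theta$ has finitely many jumps on bounded intervals. Equation (7) is then linear with bounded coefficients. It has a unique solution, whose fourth moments are bounded on bounded intervals.

This solution has the form $x(t)=M_tx_0+N_t\xi+b_t$. Here $M_t,N_t,b_t$ depend only on $Y$, and the fundamental matrix $M_t$ is invertible. Given $Y$, the map $(x_0,\xi)\mapsto z(t)$ is therefore affine and invertible, so $z(t)$ has a density. By Fubini's theorem, almost surely $\mathsf Cz(t)\neq0$ for almost every $t$. The integral in (8) thus reproduces $Y$.

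Between jumps of $\hat\theta$, the input is a known function of $x$, $\xi$ and $t$. Induction over the jump times shows that the algorithm is causal in the observed state and that its closed loop is exactly the process just constructed.

**3) A moment bound of order above two.** Let $v(t)$ be the variance of $\pi_t$. The polynomial $(\vartheta-\bar\theta_-)(\vartheta-\bar\theta_+)$ is nonnegative for $\vartheta\in\Gamma$. Integrating it against $\pi_t$ gives

$$
v\ge2g(\bar\theta). \tag{12}
$$

Define

$$
U=\Big(\int(Z^\vartheta)^\varepsilon\,\nu(d\vartheta)\Big)^{1/\varepsilon}.
$$

As a function of $(t,Y)$, the quantity $\phi=\log U$ satisfies $\phi_Y=\bar\theta$, $\phi_{YY}=\varepsilon v$, and $\phi_t=-(\bar\theta^2+v)/2$. Also, $\bar\theta_t=-\frac\varepsilon2\operatorname{Cov}_{\pi_t}(\vartheta,\vartheta^2)$, and $\bar\theta_{YY}$ is $\varepsilon^2$ times the third central moment of $\pi_t$. Under $\mathbb P^0$, Itô's formula gives

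$$
dU=U\big(\bar\theta\,dY-\tfrac12(1-\varepsilon)v\,dt\big),\qquad d\bar\theta=\varepsilon v\,dY+O(\varepsilon)\,dt. \tag{13}
$$

In particular, $\mathbb E^0U(t)\le1$.

Let $V=1+x^\top X(\bar\theta)x$, and write $dV=\beta\,dt+\sigma\,dY$. The input differs from $-K(\hat\theta)x$ by a bounded term. Hence $|\sigma|\le cV$, and

$$
\beta+\bar\theta\sigma=x^\top\mathcal L_{[K(\hat\theta);\mathcal S^{\bar\theta}]}\big(X(\bar\theta)\big)x+O(\varepsilon)V+O(\sqrt V). \tag{14}
$$

The $O(\varepsilon)V$ term collects the derivatives of $X(\bar\theta)$. Its constant depends only on the base plant, on $\mathcal I$, and on bounds for $K$, $X$, $X^{-1}$, $X'$ and $X''$. It does not depend on the reference.

For $q\ge1$, the drift of $UV^q$ is

$$
UV^{q-1}\Big[q(\beta+\bar\theta\sigma)+\tfrac12q(q-1)\frac{\sigma^2}{V}-\tfrac12(1-\varepsilon)vV\Big].
$$

By (11), (12) and (14), we can fix $\varepsilon$ so small that the bracket is at most $-3\delta V+c\sqrt V$ for $q=1$. Since $v$ and $\sigma/V$ are bounded, it is at most $-2\delta V+c\sqrt V$ for some $q\in(1,2]$. For this $q$, the drift is at most $U(-\delta V^q+c)$.

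Apply Itô's formula to $e^{\delta t}UV^q$, localize, and use Fatou's lemma together with $\mathbb E^0U\le1$. This gives $\sup_t\mathbb E^0[UV^q]<\infty$. For each atom $\vartheta$ of $\nu$, we have $U\ge\nu(\{\vartheta\})^{1/\varepsilon}Z^\vartheta$. Therefore

$$
\sup_{t\ge0}\mathbb E^\vartheta|x(t)|^{2q}<\infty\quad\text{for every atom }\vartheta. \tag{15}
$$

**4) Wrong estimates contribute nothing in the limit.** Fix the true parameter $\theta\in\Gamma$ and a radius $r>0$. Let $\mathcal B_t=\{|\hat\theta(t)-\theta|>r\}$. With $\Delta=\vartheta-\theta$,

$$
\log(Z_t^\vartheta/Z_t^\theta)=\Delta\,(Y(t)-\theta t)-\Delta^2t/2 .
$$

Consider the event $|Y(t)-\theta t|\le rt/16$. On it, this expression is at most $-3r^2t/32$ when $|\Delta|\ge r/2$, and at least $-r^2t/64$ when $|\Delta|\le r/8$. The latter set has positive $\nu$-measure. Hence $\pi_t(|\Delta|\ge r/2)\to0$ uniformly on the event, and $\mathcal B_t$ does not occur on it for large $t$. The Gaussian tail bound gives

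$$
\mathbb P^\theta(\mathcal B_t)\le c\,e^{-r^2t/512}.
$$

Take an atom $\vartheta$, and put $L=Z_t^\theta/Z_t^\vartheta$ and $p=q/(q-1)$. Hölder's inequality, followed by the Cauchy–Schwarz inequality, yields

$$
\mathbb E^\theta\big[|x(t)|^2\mathbf 1_{\mathcal B_t}\big]\le\big(\mathbb E^\vartheta|x(t)|^{2q}\big)^{1/q}\big(\mathbb E^\theta L^{2p-2}\big)^{1/(2p)}\,\mathbb P^\theta(\mathcal B_t)^{1/(2p)} .
$$

Here $\mathbb E^\theta L^k=\exp\big(k(k+1)(\theta-\vartheta)^2t/2\big)$. The atoms are dense, so we may take $\vartheta$ close enough to $\theta$ that the last factor dominates. With (15), this proves

$$
\mathbb E^\theta\big[(1+|x(t)|^2)\mathbf 1_{\mathcal B_t}\big]\to0. \tag{16}
$$

**5) Convergence to the optimal closed loop.** Put $\tilde x=x-x^*$ and $d=u+K^*x+F^*x_d$, where $K^*=K(\theta)$ and $F^*=F(\theta)$. Let $\omega(r)$ be a common modulus of continuity of $K(\cdot)$ and $F(\cdot)$. Splitting according to $\mathcal B_t$ and using (16) gives

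$$
\mathbb E^\theta|d(t)|^2\le c\,\omega(r)^2\big(1+\mathbb E^\theta|\tilde x(t)|^2\big)+o(1), \tag{17}
$$

with $c$ independent of $r$.

The process $\tilde x$ obeys the dynamics of $\mathcal S^\theta$ with input $-K^*\tilde x+d$. Let $X_*>0$ solve $\mathcal L_{[K^*;\mathcal S^\theta]}(X_*)=-I$, and put $h=\mathbb E^\theta|\tilde x|^2_{X_*}$. Then

$$
\dot h\le-\tfrac12\mathbb E^\theta|\tilde x|^2+c\,\mathbb E^\theta|d|^2 .
$$

For small $r$, inserting (17) gives $\limsup_{t\to\infty}h(t)\le c\,\omega(r)^2$. Letting $r\downarrow0$ shows that $\tilde x$ and $d$ tend to zero in mean square. Since $u-u^*=d-K^*\tilde x$, this proves (9). Properties (i) and (ii), and the value of $P_d$, are then inherited from $(x^*,u^*)$.

**6) Measurability.** The choices above can be made measurably in the identified line. Choose the base plant so that $\operatorname{tr}(\mathsf A^\top\mathsf C)=0$ and the first nonzero entry of $\mathsf C$ is positive. Take a fixed probability measure that charges every rational number, and let $\nu$ be its image under the nearest-point map onto $\Gamma$, with ties broken to the left.

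Since $\mathfrak F$ is compact, $g$, $\nu$, $K$ and $F$ are Borel functions of the base plant. The triple $(X,\delta,\varepsilon)$ can be taken with rational coefficients. We take the first one in a fixed enumeration that meets the requirements of Steps 1 and 3.

All plants on a line have equivalent laws on bounded intervals, so one version of the integral in (8) serves them all. Stochastic integrals that depend measurably on a parameter have jointly measurable versions [17]. Algorithm 1 is therefore a learner in the sense of Definition 1. $\square$
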